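# Provably Efficient Data-driven Projection for Quadratic Programming: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection methods accelerate linear programs (LPs) and convex quadratic programs (QPs) by confining the variables to the range of a matrix with few columns. Sakaue and Oki (2024) and Nguyen and Nguyen (2025) showed that empirical risk minimization learns the best $k$-column matrix from polynomially many instances. Their results do not say what can be learned in polynomial time. We answer this question in terms of the number $D$ of columns that suffices for a Gaussian random projection. We give a polynomial-time learner that matches the best $k$-column projection up to error $\epsilon$ with $O(\sqrt{kD}/\epsilon)$ columns, using $O(D/\epsilon^3)$ instances. We then prove that the square root is optimal. For every $\delta>0$, it is NP-hard to capture even a small constant fraction of the optimal value with $k^{1/2+\delta}D^{1/2-\delta}$ columns, under the promise that $k$ columns capture nearly all of it. This holds for LPs in which only the right-hand side varies, and for unconstrained strongly convex QPs. We also determine the optimal exponents of the accuracy and of the condition number, and extend the learner to conic programs.

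## 1 Introduction

Linear programs (LPs) and convex quadratic programs (QPs) are often solved many times over, on related inputs with many variables. A projection method restricts the variable to $x=Py$, where $P$ has few columns, and passes the smaller problem to any solver. The classical choice of $P$ is a random matrix, which needs no training but may need many columns.

Sakaue and Oki (2024) proposed learning $P$ from past LPs, and Nguyen and Nguyen (2025) developed the theory for QPs. For $n$ variables, $m$ constraints and $k$ columns, the latter bound the pseudo-dimension by $O(nk\min(m,k\log m))$. Hence empirical risk minimization (ERM) finds a nearly optimal $k$-column matrix from polynomially many instances. However, ERM is a nonconvex problem over subspaces. The methods used in its place, principal component analysis and gradient steps on $P$, have no guarantee relative to the best projection. This leaves open the question that motivates the framework: *how much better than a random projection is a projection that we can actually compute?*

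We show that, on a logarithmic scale, efficient learning gets halfway from the random projection to the best one. Let $D$ be the random-projection dimension of Section 4. For LPs, $D=O((R/r)^2\log m)$, where $R$ bounds the norm of the solutions and $r$ is the radius of a feasible ball around the origin. For $k\le D$ and constant accuracy, the picture is as follows.

| Method | Columns used to match the best $k$ columns |
|---|---|
| No data | $\Theta(D)$ in the worst case |
| Data, polynomial time (this work) | $O(\sqrt{kD})$, with optimal exponent |
| Data, unlimited time (ERM) | $k$ |

**Contributions.**

1. We give a polynomial-time learner with $O(\sqrt{kD}/\epsilon)$ columns (Theorem 3). All of $Q,c,A,b$ may vary between instances, and the best projection need not be lossless.
2. We prove a matching NP-hardness result that applies to arbitrary real matrices (Theorem 4). Unless NP = RP, neither the square root nor the exponent of $1/\epsilon$ can be improved (Corollaries 1 and 2).
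3. For unconstrained QPs with condition number $\kappa$, we show that the optimal polynomial-time blow-up of $k$ is $\kappa^{1\pm o(1)}$. The hardness extends to matching the optimal solution, and the learner extends to all convex programs (Section 7).

**Technical challenges and overviews.** Nguyen and Nguyen use a fixed Tikhonov perturbation as a tool of analysis. We *learn* the perturbation, which is a convex problem. We keep the at most $K$ directions that it penalizes least and add about $K$ Gaussian columns. The learned directions shrink the part of a solution that remains to be represented by a factor $\sqrt{k/K}$. The Gaussian columns represent that part with relative error $\sqrt{D/K}$. The two factors multiply to $\sqrt{kD}/K$.

The lower bound must handle subspaces that are much larger than the planted one and unrelated to the coordinate axes. Signed combinations of their vectors can also cancel. We first prove a nearly linear gap for a covering problem whose alternatives have *disjoint* supports, which prevents cancellation (Lemma 5). We then show that deleting alternatives at random forces every subspace to behave like a small set of coordinates (Lemma 6). This step loses only a logarithm, so the exponent survives.

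## 2 Related Works

**Projection methods for LPs and QPs.** Random projections are studied by Vu, Poirion, and Liberti (2018), D'Ambrosio et al. (2020), and Dey and Xu (2026). Pilanci and Wainwright (2015) express sketch sizes through Gaussian widths. The guarantees for learned projections in Sakaue and Oki (2024), Iwata and Sakaue (2025), and Nguyen and Nguyen (2025) are statistical.

For a fixed polytope with varying costs, Ye, Amin, and Ozdaglar (2026) and Ye and Bennouna (2026) efficiently learn the affine span of the optimizers. The former also prove that computing its exact dimension over a given cost region is hard. That dimension can be far larger than the size of a nearly lossless projection. To our knowledge, no earlier work determines how many columns an efficient learner needs in order to compete with the best $k$.

**Low-rank optimization and representation learning.** Trace-constrained quadratic penalties are due to Argyriou, Evgeniou, and Pontil (2008), with online versions by Denevi et al. (2018) and Bullins et al. (2019). Our update is online gradient descent (Zinkevich 2003) on such a penalty. Treating the top eigenspace exactly and the rest at random is the idea behind Hutch++ (Meyer et al. 2021).

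A rank blow-up linear in the condition number is known to be achievable (Shalev-Shwartz, Gonen, and Shamir 2011; Axiotis and Sviridenko 2021). Lin, Mirrokni, and Woodruff (2026) study the corresponding barrier for sparse least squares, where the output is a set of coordinates. The reweighting in our Lemma 6 is a ridge version of one by Cohen et al. (2015).

**Data-driven algorithm design and hardness of learning.** Le, Nguyen, and Nguyen (2026) bound the sample complexity of general tuning problems, and Sharma (2026) studies the computational complexity of other configuration tasks. Our covering problem is a special case of the monotone satisfying assignment problems of Dinur and Safra (2004) and Hirahara (2022). As far as we recall, Hirahara and Nanashima (2026) obtain a nearly linear gap for a related problem. We need disjoint terms, and we prove our version in full.

## 3 Backgrounds on Complexity Theory and Random Matrices

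The lower bound uses two known results. A *$q$-CSP* has an alphabet $\Sigma$ of size $s$ and a list $E$ of constraints. Each $e\in E$ involves $q$ distinct variables and has a set $\mathrm{Sat}(e)\subseteq\Sigma^e$ of accepted assignments. Its *value* is the largest fraction of constraints satisfied by one assignment.

**Theorem 1** (Minzer and Zheng 2025, Theorem 1.4). *For all $q\ge2$ and $\beta,\eta>0$, and all sufficiently large $s$, it is NP-hard to distinguish $q$-CSPs of value at least $1-\eta$ from those of value at most $s^{-(q-1)+\beta}$.*

**Theorem 2** (Tropp 2012, Theorem 1.1). *Let $X_j$ be finitely many independent positive semidefinite $d\times d$ matrices with $\|X_j\|\le\rho$ and $\|\sum_j\mathbb EX_j\|\le\mu$. For $t\in[0,1]$,*
$$\Pr\Big[\big\|\textstyle\sum_jX_j\big\|\ge(1+t)\mu\Big]\le d\,e^{-t^2\mu/(3\rho)}.$$

Tropp takes $\mu$ equal to the norm of the mean. Adding deterministic multiples of the identity gives the form above.

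## 4 Problem Settings

### 4.1 Original QPs and Projected QPs

An instance $\pi=(Q,c,A,b)$ with $Q\succeq0$ has objective $f_\pi(x)=\frac12x^\top Qx+c^\top x$ and feasible region $\mathcal X_\pi=\{x\in\mathbb R^n:Ax\le b\}$. Its optimal value is $\mathrm{OPT}(\pi)$. We allow $Q=0$ and $m=0$. The loss of a matrix $P$ is
$$\ell(P,\pi)=\min\{f_\pi(x):x\in\mathcal X_\pi\cap\operatorname{range}(P)\}.$$
Fix $H>0$, and let $g\sim N(0,I_n)$. Define
$$\mathcal C_\pi=\{x\in\mathcal X_\pi:f_\pi(x)\le H\},\qquad \|x\|_\pi=\inf\{t>0:x\in t\,\mathcal C_\pi\},\qquad w(\pi)=\mathbb E\|g\|_\pi .$$
The gauge $\|\cdot\|_\pi$ is convex and positively homogeneous, but need not be symmetric. Vector norms without a subscript are Euclidean.

**Assumption 1** (Regularity conditions). *Every instance has (1) $b>0$, (2) $\mathrm{OPT}(\pi)\ge-H$, and (3) $w(\pi)\le w$.*

**Remark 1.** Earlier work assumes that the origin is feasible. We ask that it be strictly feasible, which makes $w(\pi)$ finite. In both cases $\ell(P,\pi)\in[-H,0]$.

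**Proposition 1.** *If $\mathcal X_\pi$ contains the ball of radius $r$ around the origin, then*
$$w(\pi)\le\frac{\sqrt{2\ln(m+1)}}{r}+\frac{\|c\|}{H}+\sqrt{\frac{\operatorname{tr}Q}{H}}.$$

*Proof.* Let $a_j$ be the rows of $A$. We have $g/t\in\mathcal C_\pi$ once $t$ exceeds each of $\max_j(a_j^\top g/b_j)_+$, $(2c^\top g/H)_+$ and $(g^\top Qg/H)^{1/2}$. Since $\|a_j\|/b_j\le1/r$, the expectations of these three quantities are at most the three displayed terms. ∎

For an LP we have $r\|c\|\le H$, so $w(\pi)=O(\sqrt{\log(m+1)}/r)$.

### 4.2 Efficient Learning of the Projection Matrix

Instances are drawn i.i.d. from an unknown distribution $\mathcal D$. Let $\ell_R$ be the loss $\ell$ with the extra constraint $\|x\|\le R$, and put
$$L(P)=\mathbb E_{\pi\sim\mathcal D}\,\ell(P,\pi),\qquad L_k^*=\inf_{P\in\mathbb R^{n\times k}}\mathbb E_{\pi\sim\mathcal D}\,\ell_R(P,\pi),\qquad D=R^2w^2 .$$
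We call $D$ the *random-projection dimension*, and assume $D\ge1$. Nguyen and Nguyen (2025) assume that $R$ bounds the whole feasible region. In that case $\ell_R=\ell$, and $L_k^*$ is exactly their benchmark.

**Object of study.** A learner receives $k,H,R,w,\epsilon$ and samples from $\mathcal D$. It must return $\hat P$ with
$$\mathbb E\,L(\hat P)\le L_k^*+\epsilon H.\tag{1}$$
It is *efficient* if its running time is polynomial in the instance size, $D$ and $1/\epsilon$. We ask how few columns an efficient learner can use. In describing algorithms, we treat convex QP solves, eigendecompositions and Gaussian sampling as exact polynomial-time primitives.

## 5 Learning Guarantee for an Efficient Projection Method

### 5.1 Completing a Subspace with Random Columns

We first show that a subspace passing near a good point contains a good feasible point.

**Lemma 1.** *If $x\in\mathcal X_\pi$ and $x+e\in\operatorname{range}(P)$, then $\ell(P,\pi)\le f_\pi(x)+2H\|e\|_\pi$.*

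*Proof.* Let $t>\|e\|_\pi$. The point $(x+e)/(1+t)$ lies in the range of $P$ and is a convex combination of $x$ and $e/t\in\mathcal C_\pi$. It is therefore feasible, with value at most
$$\frac{f_\pi(x)+tH}{1+t}=f_\pi(x)+\frac{t}{1+t}\big(H-f_\pi(x)\big)\le f_\pi(x)+2Ht.\qquad∎$$

**Lemma 2.** *Fix a subspace $V$ and a point $x\in\mathcal X_\pi$. Let $P$ consist of a basis of $V$ and an $n\times(K+2)$ standard Gaussian matrix $G$, where $K\ge1$. Then*
$$\mathbb E_G\,\ell(P,\pi)\le f_\pi(x)+\frac{2Hw}{\sqrt K}\operatorname{dist}(x,V).$$

*Proof.* Let $u$ be the component of $x$ orthogonal to $V$. We may assume $u\neq0$. Put $\bar u=u/\|u\|$ and $\xi=G^\top\bar u$. The matrix $G'=(I-\bar u\bar u^\top)G$ is independent of $\xi$, and
$$\frac{\|u\|}{\|\xi\|^2}\,G\xi=u+\frac{\|u\|}{\|\xi\|}\,h,\qquad h=\frac{G'\xi}{\|\xi\|}.$$
So Lemma 1 applies with $e=\|u\|h/\|\xi\|$.

The vector $h$ has law $N(0,I-\bar u\bar u^\top)$ and is independent of $\xi$. Adding an independent $N(0,\bar u\bar u^\top)$ vector makes it standard Gaussian, so Jensen's inequality gives $\mathbb E\|h\|_\pi\le w$. Finally, $\mathbb E\|\xi\|^{-1}\le(\mathbb E\|\xi\|^{-2})^{1/2}=K^{-1/2}$. ∎

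**Remark 2.** Taking $V=\{0\}$ shows that $O(D/\epsilon^2)$ random columns achieve (1). Without data, $\Omega(D)$ columns are necessary. To see this, let $f(x)=\sum_{i\le d}x_i^2-2u^\top x$ for a uniformly random unit vector $u$ in the first $d$ coordinates. Here $H=R=1$ and $D=O(d)$. The single column $u$ has loss $-1$, while $K$ columns chosen independently of $u$ have expected loss at least $-K/d$.

### 5.2 Regularizing via a Learned Perturbation

Let $\mathcal M=\{M\succeq0:\operatorname{tr}M\le K\}$. For $M\in\mathcal M$ and $\lambda>0$, define the perturbed value
$$\phi_\lambda(M,\pi)=\min_{x\in\mathcal X_\pi}\ f_\pi(x)+\lambda\,x^\top(I+M)^{-1}x .$$
The identity
$$x^\top(I+M)^{-1}x=\max_v\ \{2v^\top x-v^\top(I+M)v\}\tag{2}$$
shows that the objective is jointly convex in $(x,M)$. Hence $\phi_\lambda$ is convex in $M$.

Let $\operatorname{Round}(M)$ consist of $K+2$ standard Gaussian columns and a basis of the span of the eigenvectors of $M$ with eigenvalue above $1$. It has at most $2K+2$ columns.

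**Lemma 3.** *For $M\in\mathcal M$, we have $\mathbb E\,\ell(\operatorname{Round}(M),\pi)\le\phi_\lambda(M,\pi)+2H^2w^2/(\lambda K)$.*

*Proof.* Let $x$ attain $\phi_\lambda(M,\pi)$, and let $V$ be the span of the selected eigenvectors. The eigenvalues of $I+M$ on $V^\perp$ are at most $2$, so $\operatorname{dist}(x,V)^2\le2x^\top(I+M)^{-1}x$. Now apply Lemma 2 together with
$$\frac{2Hw}{\sqrt K}\operatorname{dist}(x,V)\le\frac\lambda2\operatorname{dist}(x,V)^2+\frac{2H^2w^2}{\lambda K}.\qquad∎$$

### 5.3 The Learned Tikhonov Method

**Intuition.** For each training instance, we solve the perturbed QP and then lower the penalty in the direction that its solution used. The trace constraint makes the directions compete for a fixed budget.

> **Algorithm 1: The learned Tikhonov method**
>
> **Input:** instances $\pi_1,\dots,\pi_N$, an integer $K\ge1$, and $\lambda>0$.
>
> 1. Set $M_1=0$.
> 2. For $t=1,\dots,N$:
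>    - Let $x_t$ attain $\phi_{2\lambda}(M_t,\pi_t)$, and set $v_t=(I+M_t)^{-1}x_t$.
>    - Let $M_{t+1}$ be the Frobenius projection of $M_t+(2\lambda/H)v_tv_t^\top$ onto $\mathcal M$.
> 3. Return $\hat P=\operatorname{Round}(\bar M)$, where $\bar M=\frac1N\sum_{t=1}^NM_t$.

Each iteration takes one strictly convex QP solve and one eigendecomposition.

**Lemma 4.** *For every sequence of instances and every $M\in\mathcal M$,*
$$\sum_{t=1}^N\phi_\lambda(M_t,\pi_t)\le\sum_{t=1}^N\phi_{2\lambda}(M,\pi_t)+\frac H2\|M\|_F^2 .$$

*Proof.* Put $\Gamma_t=2\lambda v_tv_t^\top$ and $p_t=2\lambda x_t^\top(I+M_t)^{-1}x_t$. Comparing $x_t$ with the origin gives $f_{\pi_t}(x_t)+p_t\le0$. Hence $\|\Gamma_t\|_F\le p_t\le H$.

By first-order optimality, $x_t$ minimizes $f_{\pi_t}(x)+4\lambda v_t^\top x$ over $\mathcal X_{\pi_t}$. Taking $v=v_t$ in (2), which is tight at $(x_t,M_t)$, therefore gives
$$\phi_{2\lambda}(M_t,\pi_t)\le\phi_{2\lambda}(M,\pi_t)+\langle\Gamma_t,M-M_t\rangle .$$
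Projection onto $\mathcal M$ is nonexpansive, and $\|\Gamma_t\|_F^2/H\le p_t$. Thus
$$\langle\Gamma_t,M-M_t\rangle\le\frac H2\big(\|M_t-M\|_F^2-\|M_{t+1}-M\|_F^2\big)+\frac{p_t}2 .$$
Evaluating the objective of $\phi_\lambda$ at $x_t$ gives $\phi_\lambda(M_t,\pi_t)\le\phi_{2\lambda}(M_t,\pi_t)-p_t/2$. Add the three inequalities and sum over $t$. ∎

### 5.4 Recovering the Guarantee for the Original Loss

**Theorem 3** (Upper bound). *Under Assumption 1, Algorithm 1 with $\lambda=Hw/(R\sqrt k)$ returns at most $2K+2$ columns and satisfies*
$$\mathbb E\,L(\hat P)\le L_k^*+\frac{4H\sqrt{kD}}{K}+\frac{HK^2}{2kN}.$$
*In particular, it achieves (1) with $O(\sqrt{kD}/\epsilon)$ columns and $O(D/\epsilon^3)$ samples.*

*Proof.* Fix $P\in\mathbb R^{n\times k}$, and let $M$ be $K/k$ times the orthogonal projector onto its range. Then $M\in\mathcal M$ and $\|M\|_F^2\le K^2/k$. Evaluating at a point that attains $\ell_R(P,\pi)$ gives
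$$\phi_{2\lambda}(M,\pi)\le\ell_R(P,\pi)+2\lambda R^2k/K .$$
The matrix $M_t$ is independent of $\pi_t$. For a fresh instance $\pi$, convexity and Lemma 4 therefore give
$$\mathbb E\,\phi_\lambda(\bar M,\pi)\le\frac1N\sum_t\mathbb E\,\phi_\lambda(M_t,\pi_t)\le\mathbb E\,\ell_R(P,\pi)+\frac{2\lambda R^2k}K+\frac{HK^2}{2kN}.$$
By Lemma 3, rounding adds at most $2H^2w^2/(\lambda K)$. Each of the two terms containing $\lambda$ equals $2H\sqrt{kD}/K$. Taking the infimum over $P$ proves the bound. For the last claim, set $K=\lceil8\sqrt{kD}/\epsilon\rceil$ and $N=\lceil K^2/(k\epsilon)\rceil$. ∎

The theorem is useful even when $D>n$, where the random-projection bound says nothing. For example, consider LPs whose feasible regions lie between the unit ball and a cube of constant side. Then $D=O(n\log m)$, and $O(\sqrt{kn\log m}/\epsilon)$ columns suffice.

## 6 Lower Bound on the Number of Columns

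### 6.1 Covering Disjoint Bundles

**Definition 1.** A *$(q,T)$-test* on a finite set $\mathcal U$ is a family of at most $T$ pairwise disjoint, nonempty subsets of $\mathcal U$, each of size at most $q$. These subsets are its *bundles*. A set $J\subseteq\mathcal U$ *passes* the test if it contains one of the bundles. A *$(q,T)$-system* is an explicitly listed distribution over such tests, with rational probabilities.

**Lemma 5.** *For all $\delta,\eta\in(0,1)$ there is $q$ such that, for arbitrarily large $T$, the following is NP-hard. Given a $(q,T)$-system and an integer $k_0$ with $|\mathcal U|\le k_0T$, distinguish between:*

- *YES: some set of size at most $k_0$ passes with probability at least $1-\eta$.*
- *NO: every set of size at most $k_0T^{1-\delta}$ passes with probability at most $\eta$.*

*Proof sketch.* The full proof is in Appendix A.1. The soundness in Theorem 1 forces a typical constraint to have only about $s$ accepted assignments, and these become the bundles. It also forces few of them to share most of their labels with many others. Giving each label a small number of slots then makes the bundles disjoint. ∎

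### 6.2 Localizing a Subspace to Few Coordinates

The *$\eta$-thinning* $\mathcal S$ of a test deletes each bundle independently with probability $\eta$. Write $\cup\mathcal S$ for the union of the surviving bundles, and $z_I$ for the restriction of $z$ to a set $I$ of coordinates.

**Lemma 6.** *Let $0<\eta\le1/2$, $\nu>0$ and $\theta=\eta^2/(24q\ln(qT/\eta))$. For every subspace $W\subseteq\mathbb R^{\mathcal U}$ there is a set $J\subseteq\mathcal U$ with $|J|\le\dim(W)/\theta$ and the following property. For each $(q,T)$-test, with probability at least $1-\eta$ over its $\eta$-thinning $\mathcal S$,*
$$\|z_{\mathcal U\setminus J}\|^2\le\frac2\eta\Big(\|z_{\mathcal U\setminus\cup\mathcal S}\|^2+\frac{\|z\|^2}{\nu}\Big)\qquad\text{for all }z\in W.\tag{3}$$

*Proof.* We may assume $W\ne\{0\}$. Let $u_i$, for $i\in\mathcal U$, be the rows of a matrix whose columns form an orthonormal basis of $W$. Over $d\in(0,1]^{\mathcal U}$, minimize
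$$\ln\det Z(d)-\theta\sum_i\ln d_i,\qquad\text{where } Z(d)=\nu^{-1}I+\sum_id_iu_iu_i^\top .$$
The first term is bounded below, and the second tends to $+\infty$ when any $d_i\to0$. So a minimizer $d$ exists.

Put $Z=Z(d)$ and $a_i=\sqrt{d_i}\,Z^{-1/2}u_i$. The partial derivative in $d_i$ is $(\|a_i\|^2-\theta)/d_i$. Hence $\|a_i\|^2\le\theta$ for all $i$, with equality on $J=\{i:d_i<1\}$. Since $\sum_ia_ia_i^\top\preceq I$, taking traces gives $\theta|J|\le\dim W$.

Fix a test. For each bundle $B$, let $X_B=\mathbf 1[B\in\mathcal S]\sum_{i\in B}a_ia_i^\top$. These matrices are independent, have norm at most $q\theta$, and are supported on a common space of dimension at most $qT$. Also $\|\sum_B\mathbb EX_B\|\le1-\eta$. Theorem 2 with $t=\eta/2$ gives
$$\Big\|\sum_BX_B\Big\|\le1-\eta/2,$$
except with probability at most $qT\exp(-\eta^2/(24q\theta))=\eta$.

Suppose this bound holds. Write $z\in W$ as $z_i=u_i^\top y$, and put $y'=Z^{1/2}y$. Then $a_i^\top y'=\sqrt{d_i}z_i$, so
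$$\|y'\|^2=\frac{\|z\|^2}\nu+\sum_id_iz_i^2,\qquad\sum_{i\in\cup\mathcal S}d_iz_i^2\le\Big(1-\frac\eta2\Big)\|y'\|^2 .$$
Subtracting gives $\frac\eta2\|y'\|^2\le\|z\|^2/\nu+\|z_{\mathcal U\setminus\cup\mathcal S}\|^2$. Since $d_i=1$ outside $J$, we also have $\|z_{\mathcal U\setminus J}\|^2\le\|y'\|^2$. This proves (3). ∎

### 6.3 The Hard Instances

For LPs we need a polyhedral substitute for the Euclidean ball. The proof of the next lemma is in Appendix A.2.

**Lemma 7.** *Given integers $d,\nu\ge1$, one can list in polynomial time the rational inequalities of a polytope $\mathcal Y\subseteq\{y\in\mathbb R^d:\|y\|^2\le1/\nu\}$ that has the origin in its interior and whose gauge satisfies $\mathbb E\|g\|_{\mathcal Y}=O(\sqrt{\nu d})$.*

**Theorem 4** (Lower bound). *For all $\delta,\epsilon\in(0,1/2)$, there are arbitrarily large perfect squares $\tau$ for which the following is NP-hard. The input is an integer $k$ and an explicitly listed rational distribution satisfying Assumption 1, with $H=1$, $R=2$ and $D=\tau k$. The task is to distinguish between:*

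- *YES: $L_k^*\le-1+\epsilon$.*
- *NO: every real matrix $P$ with at most $k^{1/2+\delta}D^{1/2-\delta}$ columns has $L(P)\ge-\epsilon$.*

*This holds for each of the following classes, in both of which $\ell_R=\ell$:*

*(a) LPs with a common $A$ and $c$, whose feasible regions lie in the ball of radius $2$;*

*(b) unconstrained QPs with a common $c$ and $2I\preceq Q\preceq2\sqrt\tau\,I$.*

*Proof.* Choose $\zeta\le\epsilon/6$ with $1/\zeta$ a positive integer, and set $\eta=\zeta^2$. Take a system from Lemma 5 with parameters $\delta$ and $\eta$. Put
$$k=k_0+1,\qquad\alpha=q/\zeta,\qquad\nu=9\alpha^2T/\zeta^4 .$$
Implied constants below depend only on $q$ and $\zeta$.

**Construction.** The variables are $x=(x_0,z)\in\mathbb R\times\mathbb R^{\mathcal U}$, so $n\le kT$. Draw a test and its $\eta$-thinning $\mathcal S$. Since $T$ is a constant, all outcomes can be listed in polynomial time.

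Let $\bar z_B$ be the average of $z$ on $B$. Let $\Pi$ be the orthogonal projector onto the span of $\{\mathbf 1_B:B\in\mathcal S\}$. By disjointness, $\Pi z$ equals $\bar z_B$ on each $B\in\mathcal S$ and vanishes elsewhere. Define the quadratic form
$$\Phi(x)=x_0^2+\|z\|^2+\nu\|z-\Pi z\|^2+\zeta^{-2}\Big(x_0-\alpha\sum_{B\in\mathcal S}\bar z_B\Big)^2 .$$
In class (b), the instance minimizes $\Phi(x)-2x_0$. In class (a), it minimizes $-x_0$ subject to
$$|x_0|\le1,\qquad\alpha\sum_{B\in\mathcal S}|\bar z_B|\le1,\qquad\Big|x_0-\alpha\sum_{B\in\mathcal S}\bar z_B\Big|\le\zeta,\qquad z-\Pi z\in\mathcal Y,\tag{4}$$
where $\mathcal Y$ comes from Lemma 7 with $d=|\mathcal U|$. The second condition consists of at most $2^T$ linear inequalities.

**Parameters in class (b).** The objective is at least $x_0^2-2x_0\ge-1$. Wherever it is nonpositive, $\|x\|^2\le\Phi(x)\le2x_0$, so $\|x\|\le2$. The functional $\sum_B\bar z_B$ has squared norm at most $T$. Thus $\|x\|^2\le\Phi(x)\le O(T)\|x\|^2$. Proposition 1 gives $w(\pi)=O(\sqrt{nT})=O(T\sqrt k)$.

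**Parameters in class (a).** The objective is at least $-1$. Feasible points have $\|z\|^2\le q/\alpha^2+1/\nu\le1$, and hence $\|x\|^2\le\Phi(x)\le4$.

The gauge is at most the sum of the gauges of the four conditions in (4). The first three have Gaussian mean $O(T)$. By Jensen's inequality, the fourth has mean at most $\mathbb E\|g\|_{\mathcal Y}=O(\sqrt{\nu n})$. Again $w(\pi)=O(T\sqrt k)$.

To make $A$ common, stack the rows of all the instances. In each instance, give the rows of the others right-hand sides large enough to be redundant on the ball of radius $2$.

In both classes we may therefore take $\tau=(CT)^2$ for an integer $C=C(q,\zeta)$.

**YES case.** Let $J$ be the promised set, and let $P$ select the coordinates $\{0\}\cup J$. With probability at least $1-2\eta$, some $B\in\mathcal S$ lies in $J$. Then $x=(1,\mathbf 1_B/\alpha)$ is in the range of $P$. It satisfies (4) and has value $-1$ in class (a). Its value in class (b) is $-1+|B|/\alpha^2\le-1+\zeta^2$. Losses are nonpositive, so $L_k^*\le-1+3\zeta^2\le-1+\epsilon$.

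**NO case.** Let $P$ have at most $k^{1/2+\delta}D^{1/2-\delta}=k(CT)^{1-2\delta}$ columns. Let $W$ consist of the $z$-parts of the vectors in its range, and take $J$ from Lemma 6. For large $T$,
$$|J|=O(k_0T^{1-2\delta}\log T)\le k_0T^{1-\delta}.$$
Hence, with probability at least $1-2\eta$, the set $J$ fails the test and (3) holds. We claim that on this event
$$|x_0|\le2\zeta\sqrt{\Phi(x)}\qquad\text{for all }x\in\operatorname{range}(P).\tag{5}$$

By homogeneity, assume $\Phi(x)=1$. Since $\|z_{\mathcal U\setminus\cup\mathcal S}\|\le\|z-\Pi z\|$, inequality (3) gives $\|z_{\mathcal U\setminus J}\|^2\le2/(\zeta^2\nu)$. Each $B\in\mathcal S$ contains an element $i_B\notin J$, and these elements are distinct. By Cauchy–Schwarz,
$$\sum_{B\in\mathcal S}|\bar z_B|\le\sum_{B\in\mathcal S}\big(|z_{i_B}|+|z_{i_B}-\bar z_B|\big)\le\sqrt T\big(\|z_{\mathcal U\setminus J}\|+\|z-\Pi z\|\big)\le\frac{3\sqrt T}{\zeta\sqrt\nu}=\frac\zeta\alpha .$$
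The last term of $\Phi$ is at most $1$, so $|x_0|\le\zeta+\alpha\sum_B|\bar z_B|\le2\zeta$. This proves (5).

By (5), the loss is at least $-4\zeta$ in class (a), where $\Phi\le4$ on the feasible region. In class (b), the objective is at least $\Phi-4\zeta\sqrt\Phi\ge-4\zeta^2$. Off the event, the loss is at least $-1$. Therefore $L(P)\ge-4\zeta-2\eta\ge-\epsilon$. ∎

### 6.4 Consequences for Learners

**Corollary 1.** *Fix $C>0$, $\delta\in(0,1/2)$ and $\epsilon\in(0,1)$. Unless NP = RP, no efficient learner achieves (1) with $Ck^{1/2+\delta}D^{1/2-\delta}$ columns for all $k\le D$, even on class (a) or class (b).*

*Proof.* Apply Theorem 4 with parameters $\delta/2$ and $\epsilon'=(1-\epsilon)/3$, choosing $\tau^{\delta/2}\ge C$. Run the learner on samples from the listed distribution. Compute $L(\hat P)$ by solving each projected instance, and accept if $L(\hat P)<-\epsilon'$. A NO input is never accepted. On a YES input, $\mathbb EL(\hat P)\le-2\epsilon'$ and $L\ge-1$, so we accept with probability at least $\epsilon'$. ∎

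**Corollary 2.** *Fix $C>0$ and $\delta\in(0,1)$. Unless NP = RP, no efficient learner for LPs achieves (1) with $C\sqrt{kD}/\epsilon^{1-\delta}$ columns for all $\epsilon$ and all $k\le D$.*

*Proof.* Take class (a) of Theorem 4 with parameters $\delta/4$ and $1/8$, and put $\rho=\tau^{-1/2}\le1/2$. Write the constraints of an instance $\pi$ as $a_j^\top x\le1$, so that $\|x\|_\pi=\max_ja_j^\top x\ge|x_0|$. Define an LP $\pi'$ in the variables $(u,x)$ that minimizes $-u$ subject to
$$u\le1-\rho+\rho x_0,\qquad u\le1+\rho(x_0-a_j^\top x)\quad\text{for all }j .$$
The largest feasible $u$ is $1-\rho+\rho\psi(x)$, where $\psi(x)=x_0-(\|x\|_\pi-1)_+$. We have $\psi(x)\le x_0/\max(1,\|x\|_\pi)$, with equality on $\mathcal X_\pi$.

So if $P$ is obtained from $P'$ by deleting the row of $u$, then
$$\ell(P',\pi')\ge-1+\rho+\rho\,\ell(P,\pi)\ge-1 .$$
The first inequality is an equality for $P'=\operatorname{diag}(1,P)$, attained at a point of norm at most $3$. Moreover, $\|(u,x)\|_{\pi'}\le2|u|+2\rho\|x\|_\pi$, so $w(\pi')\le2+\sqrt k\le3\sqrt k$.

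The new family thus has $H=1$, $R=3$ and $D'=81k$. In the YES case, $L^*_{k+1}\le-1+\rho/8$. In the NO case, every matrix with at most $k\tau^{1/2-\delta/4}$ columns has expected loss at least $-1+7\rho/8$. With $\epsilon=\rho/2$, the learner uses $O(k\tau^{1/2-\delta/2})$ columns. For large $\tau$ it therefore distinguishes the two cases, as in Corollary 1. ∎

**Remark 3** (Scope). In Theorem 4, the ratio $D/k$ is an arbitrarily large constant and $k$ grows with the input. Appending unused variables gives $D\le n^\gamma$ for any fixed $\gamma>0$, so the hardness persists when $k\le D\ll n$. The theorem fixes the exponent in guarantees of the form $O(k^{1-a}D^a)$. It does not exclude better bounds for fixed $k$, or bounds that carry extra factors growing with $n$.

## 7 Extension to Other Settings

### 7.1 The Exponent of the Condition Number

**Theorem 5.** *Consider unconstrained QPs with $\mu I\preceq Q\preceq\kappa\mu I$ and $\mathrm{OPT}\ge-H$, where $\mu>0$. One can match the best $k$-column projection up to $\epsilon H$ with $O(k\kappa/\epsilon^2)$ columns, in time polynomial in the instance size, $\kappa$ and $1/\epsilon$. Unless NP = RP, this is impossible with $O(k\kappa^{1-\delta})$ columns, for any fixed $\delta,\epsilon\in(0,1)$.*

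*Proof.* Let $\|x\|_Q^2=x^\top Qx$. Since $c^\top Q^{-1}c\le2H$, we have $|c^\top x|\le\sqrt{2H}\|x\|_Q$. Hence $f_\pi(x)\le0$ implies $\|x\|^2\le R^2:=8H/\mu$, so $\ell_R=\ell$. Also, $\mathcal C_\pi$ contains the ball of radius $r$, where $r^2=H/(4\kappa\mu)$.

Lemma 1 then gives the conclusion of Lemma 2 with $1/r$ in place of $w/\sqrt K$. This is the only use of $w$ in Theorem 3, so that theorem holds with $w$ replaced by $\sqrt K/r$ and $D$ by $32\kappa K$. The excess loss becomes $4H\sqrt{32k\kappa/K}+HK^2/(2kN)$, which proves the upper bound.

The lower bound follows from Theorem 4(b), where $\kappa=\sqrt\tau$, by the argument of Corollary 1. ∎

### 7.2 Learning to Match the Optimal Solution

Nguyen and Nguyen (2025) also study the loss $\|x^*_\pi-x_{P,\pi}\|^2$, where $x_\pi^*$ is the optimal solution and $x_{P,\pi}$ is the solution recovered from the projected problem.

**Corollary 3.** *In the setting of Theorem 4(b), it is NP-hard to distinguish whether some $k$-column matrix has expected matching loss at most $\epsilon$, or every matrix with at most $k^{1/2+\delta}D^{1/2-\delta}$ columns has expected matching loss at least $(1-2\epsilon)^2$. Returning the origin has loss at most $1$.*

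*Proof.* We may assume $\mathbb E\,\mathrm{OPT}\le-1+\epsilon$, since this is checkable in polynomial time and holds for YES inputs. A minimizer of $\Phi(x)-2x_0$ over a subspace has $\Phi(x)=x_0$ and value $-x_0$. In particular, $\|x_\pi^*\|^2\le1$. Writing $\Delta=\ell(P,\pi)-\mathrm{OPT}(\pi)$, we obtain
$$\Delta^2\le\|x_\pi^*-x_{P,\pi}\|^2\le\Phi(x_\pi^*-x_{P,\pi})=\Delta .$$
In the YES case, $\mathbb E\Delta\le\epsilon$ for the matrix constructed in Theorem 4. In the NO case, $\mathbb E\Delta\ge1-2\epsilon$, and Jensen's inequality finishes the proof. ∎

### 7.3 Conic and General Convex Programs

The proofs in Section 5 use only convexity. Theorem 3 therefore holds for any finite convex $f_\pi$ with $f_\pi(0)=0$ and any closed convex $\mathcal X_\pi$ with the origin in its interior, under parts (2) and (3) of Assumption 1. Each iteration solves one regularized instance, and the sample size does not depend on any algebraic description of the instances.

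For example, take a linear objective and the constraint $\sum_ix_iA_i\preceq I_m$. The matrix Gaussian series bound (Tropp 2012) gives
$$w(\pi)=O\Big(\|c\|/H+\big\|\textstyle\sum_iA_i^2\big\|^{1/2}\sqrt{\log2m}\Big).$$

## 8 Conclusion and Future Works

Random projection uses $D$ columns, and ERM uses $k$. We showed that efficient learning attains their geometric mean, and that this exponent is optimal unless NP = RP. Two cases remain open: the optimal trade-off when $k$ is fixed and $D$ grows, and the complexity of approximate projection learning when only the cost vector varies.

## A Proofs for Section 6

### A.1 Proof of Lemma 5

Fix an even $q\ge18/\delta$, and put $\beta=1/q$. We reduce from Theorem 1 with completeness $1-\eta/2$ and soundness $s^{-(q-1)+\beta}$, where $s$ is large. Set
$$T=\lceil s^{1+2\beta}\rceil,\qquad F=\lceil s^{9\beta}\rceil,\qquad\Lambda=s^{1-6\beta}.$$
Let $\deg v\ge1$ be the number of constraints containing the variable $v$, so that $\sum_v\deg v=q|E|$.

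**Two properties of NO instances.** Say that lists $Y_v\subseteq\Sigma$ *cover* a constraint $e$ if some $a\in\mathrm{Sat}(e)$ has $a_v\in Y_v$ for at least $q/2$ variables $v\in e$. Every NO instance satisfies the following.

1. The average of $|\mathrm{Sat}(e)|$ is at most $s^{1+\beta}$.
2. Any lists of size at most $\Lambda$ cover at most a $2^q/s$ fraction of the constraints.

Property 1 follows by considering a uniformly random assignment.

For property 2, label the variables independently. With probability $1/2$, draw the label of $v$ uniformly from $\Sigma$. Otherwise draw it uniformly from $Y_v$, or from $\Sigma$ if $Y_v$ is empty. A covered constraint is satisfied with probability at least $2^{-q}(s\Lambda)^{-q/2}=2^{-q}s^{-q+3}$. By soundness, the covered fraction is at most $2^qs^{-2+\beta}\le2^q/s$.

**Preprocessing.** If property 1 fails, the CSP is not a NO instance, and we output a trivial YES system. Otherwise, replace $\mathrm{Sat}(e)$ by the empty set whenever its size exceeds $T$. By Markov's inequality, this affects at most an $s^{-\beta}$ fraction of the constraints. NO instances remain NO instances.

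Call a label $\sigma$ *heavy at $(e,v)$* if more than $F$ assignments $a\in\mathrm{Sat}(e)$ have $a_v=\sigma$. Otherwise call it *light*. At most $T/F$ labels are heavy at any $(e,v)$.

Let $Y_v^0$ be the set of labels that are heavy at $(e,v)$ for at least a $2s^{-\beta}$ fraction of the constraints $e\ni v$. By counting,
$$|Y_v^0|\le\frac{Ts^\beta}{2F}\le\Lambda .$$
These lists are computable in polynomial time. If they cover more than a $2^q/s$ fraction of the constraints, property 2 fails, and we again output a trivial YES system.

**The system.** Let
$$\mathcal U=\{(v,j,\sigma,i):j\in[\deg v],\ \sigma\in\Sigma,\ i\in[F]\},\qquad k_0=q|E|F .$$
Then $|\mathcal U|=k_0s\le k_0T$. For each $(e,v)$ and each light label $\sigma$, give the assignments $a\in\mathrm{Sat}(e)$ with $a_v=\sigma$ distinct numbers $i_{e,v}(a)\in[F]$.

To draw a test, choose $e\in E$ and, for each $v\in e$, an index $j_v\in[\deg v]$, all uniformly and independently. Each $a\in\mathrm{Sat}(e)$ with at least $q/2$ light labels contributes the bundle
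$$B_a=\{(v,j_v,a_v,i_{e,v}(a)):v\in e,\ a_v\text{ is light at }(e,v)\}.$$
The numbering makes these bundles disjoint. There are at most $T$ of them, each of size at most $q$. The distribution has at most $|E|^{q+1}$ outcomes, so it can be listed in polynomial time.

**YES case.** Let $\sigma^*$ satisfy at least a $1-\eta/2$ fraction of the original constraints. Let $J$ consist of all elements $(v,j,\sigma_v^*,i)$, so that $|J|=k_0$.

Call $e$ *exceptional* if, for some $v\in e$, the label $\sigma_v^*$ is heavy at $(e,v)$ but lies outside $Y_v^0$. By the definition of $Y^0_v$, the number of exceptional constraints is at most $\sum_v2s^{-\beta}\deg v=2qs^{-\beta}|E|$.

Suppose that $e$ is satisfied by $\sigma^*$, was not emptied, is not covered by the lists $Y^0_v$, and is not exceptional. Then fewer than $q/2$ of its labels under $\sigma^*$ are heavy. So $\sigma^*$ contributes a bundle, and that bundle lies in $J$. The failure probability is therefore at most
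$$\eta/2+s^{-\beta}+2^q/s+2qs^{-\beta},$$
which is at most $\eta$ for large $s$.

**NO case.** Let $|J|\le k_0T^{1-\delta}$, and put $Y_{v,j}=\{\sigma:(v,j,\sigma,i)\in J\text{ for some }i\}$. At most $|J|/\Lambda$ of these lists are longer than $\Lambda$. Each pair $(v,j)$ appears in the test with probability exactly $1/|E|$. So the test involves a long list with probability at most
$$\frac{|J|}{\Lambda|E|}\le\frac{qFT^{1-\delta}}\Lambda\le4qs^{17\beta-\delta}\le4qs^{-\beta}.$$

Replace the long lists by empty ones. We may draw $j_v$ for all variables first, and then draw $e$. For each choice of the indices, property 2 applies to the lists $Y_{v,j_v}$. If $J$ passes a test that involves no long list, these lists cover $e$. Hence $J$ passes with probability at most $4qs^{-\beta}+2^q/s$, which is at most $\eta$ for large $s$. ∎

### A.2 Proof of Lemma 7

Let $p=\lceil\log_2(d+1)\rceil\le d$. Split the coordinates into $\lceil d/p\rceil\le2d/p$ blocks of size at most $p$. Put $h=p/\lceil\sqrt{2\nu d}\,\rceil$. Define $\mathcal Y$ by the inequalities $u^\top y\le h$, one for each nonzero integer vector $u$ that is supported on a single block and has $\|u\|^2\le4p$.

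Such a vector has $\|u\|_1\le2p$, so each block contributes at most $2^p\binom{3p}p\le2^{4p}$ inequalities. The total is at most $2^{5p}$, which is polynomial in $d$.

Let $y\in\mathcal Y$, and let $y'\ne0$ be its restriction to a block. Round the entries of $\sqrt p\,y'/\|y'\|$ away from zero to obtain an integer vector $u$. Then $\|u\|\le2\sqrt p$, and so $h\ge u^\top y\ge\sqrt p\,\|y'\|$. Summing over the blocks gives $\|y\|^2\le(2d/p)(h^2/p)\le1/\nu$.

Finally, $\|g\|_{\mathcal Y}$ is the maximum of at most $2^{5p}$ centered Gaussians, each with standard deviation at most $2\sqrt p/h$. Its mean is therefore $O(p/h)=O(\sqrt{\nu d})$. ∎
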